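\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,booktabs,cite}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle #1|}
\numberwithin{equation}{section}

\begin{document}

\title{Which correlated quantum sources are almost i.i.d.?\\ A quantum Ornstein--Weiss theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalised quantum Stein's lemma is known to tolerate a vanishing density of defects in an i.i.d.\ source. This leaves out sources that are correlated everywhere, such as interacting thermal states. We characterise the translation-invariant states of a lattice of qudits, in any dimension, that become almost i.i.d.\ once the sites are grouped into large blocks. Closeness is measured by a fattened version of Uhlmann's fidelity. The resulting distance is controlled by the normalised quantum Wasserstein distance of order~1, and the two vanish together when one sequence of states is i.i.d.\ or both are classical. For this distance we prove that five properties are equivalent: being almost block i.i.d.; having an approximate purification that a low-degree operator certifies with exponential precision; decoupling from weakly correlated quantum systems; being very weak Bernoulli; and being determined by local statistics and entropy density. This is a quantum counterpart of the characterisation of Bernoulli processes in Ornstein theory. As an application, any source with the local statistics and the entropy density of such a state obeys the generalised quantum Stein's lemma, against every compact convex alternative that is stable under replacing a site by a fixed full-rank state. We do not claim the equivalence for the Wasserstein distance itself.
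\end{abstract}

\tableofcontents

\section{Introduction}

The generalised quantum Stein's lemma (GQSL) gives the optimal error exponent for testing an i.i.d.\ state against a convex family of correlated alternatives. It was formulated by Brand\~ao and Plenio~\cite{BP} and proved by Hayashi and Yamasaki~\cite{HY} and by Lami~\cite{Lami}. Later works weakened the i.i.d.\ assumption~\cite{MSR,GLHL,BL}. In particular, Girardi, Lee, Hayashi and Lami~\cite{GLHL} showed that the exponent is the same for every source on $N$ sites whose quantum Wasserstein distance from $\rho^{\otimes N}$ is $o(N)$. Such sources have a simple description: they are those with the right local statistics and the right entropy per site~\cite{GDL}.

In a source of this kind, the correlations between typical neighbouring sites vanish in the limit. A thermal state of an interacting chain does not behave in this way, and neither does the output of a device with memory. One expects such sources to look almost i.i.d.\ only after the sites have been grouped into blocks. This leads to the following question.
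\begin{center}
\emph{Which stationary quantum sources are almost i.i.d.\ after blocking, and which are determined, up to few defects, by their local statistics and their entropy?}
\end{center}

For classical sources the two halves of the question have the same answer. By the work of Ornstein, Weiss, Shields and others~\cite{Ornstein,OW,ShieldsABI,Shields}, a process is almost block independent if and only if it is finitely determined, if and only if it is very weak Bernoulli. Marton and Shields~\cite{MS} added a form of the blowing-up property to this list. These are the \emph{Bernoulli processes}. They include mixing Markov chains, but exclude some processes with very good mixing properties~\cite{Kalikow}. The proofs repeatedly condition on the past and glue couplings together. Neither operation has an evident quantum analogue when a block is entangled with its past.

In this work we prove a quantum version of this equivalence (Section~\ref{sec:main}). The starting point is the fattening of subspaces used in~\cite{GLHL}. We apply it to purifications and add a norm constraint, which turns Uhlmann's fidelity into a distance of Prokhorov type. The gluing of couplings is replaced by an algebraic fact: the projector onto a product vector has an exponentially accurate approximation of low degree, and this property survives conjugation by a low-degree contraction. We then derive a robust GQSL for correlated sources, which contains the main theorem of~\cite{GLHL}, and two consequences for thermodynamics (Section~\ref{sec:app}).

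\subsection{Preliminary notation}

Logarithms are natural, and all auxiliary systems are finite-dimensional. Each site of $\Z^\nu$ carries a copy of $\mathbb C^d$, with $d\ge2$, and $\HH_B$ is the Hilbert space of a finite set $B$ of sites. We write
\[
\Lambda_n:=\{1,\dots,n\}^\nu,\qquad N:=n^\nu .
\]
The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and a contraction is an operator of norm at most one. A purification of a state $\rho$ is written $\ket\rho$. Spectral projectors are written $\{X\ge a\}$.

The quantum Wasserstein distance $\|\rho-\sigma\|_{W_1}$ of~\cite{DMTL} is the least value of $\sum_ic_i$ over all decompositions
\begin{equation}\label{eq:W1}
\rho-\sigma=\sum_{i\in B}c_i\big(\alpha^{(i)}-\beta^{(i)}\big),\qquad c_i\ge0,
\end{equation}
where $\alpha^{(i)},\beta^{(i)}$ are states with $\Tr_i\alpha^{(i)}=\Tr_i\beta^{(i)}$.

\subsection{Stationary sources and composite testing}

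A \emph{stationary state} $\omega$ is a consistent, translation-invariant family of states $\omega_B$ on the finite subsets of $\Z^\nu$. We set $\omega_n:=\omega_{\Lambda_n}$. The entropy density is $s(\omega):=\lim_nS(\omega_n)/N=\inf_nS(\omega_n)/N$.

For a state $\rho_n$ on $\Lambda_n$, let $\bar\rho_n^{(k)}$ be the average of its marginals on all the translates of $\Lambda_k$ contained in $\Lambda_n$.

\begin{Def}
A sequence $(\rho_n)_n$ \emph{matches} the stationary state $\omega$ if
\[
\lim_{n\to\infty}\bar\rho_n^{(k)}=\omega_k\quad\text{for every }k,\qquad\text{and}\qquad\lim_{n\to\infty}\frac{S(\rho_n)}N=s(\omega).
\]
\end{Def}

Our alternative hypotheses are nonempty sets $\mathcal S^{(n)}$ of states on $\Lambda_n$. We use two of the conditions listed in~\cite{GLHL}.
\begin{itemize}[leftmargin=4em]
\item[(CC)] Every $\mathcal S^{(n)}$ is compact and convex.
\item[(REP)] There is a full-rank single-site state $\tau$ such that every $\mathcal S^{(n)}$ is closed under discarding any one site and preparing it in the state $\tau$.
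\end{itemize}
As usual, $D_H^\e(\rho\|\sigma):=-\log\min\{\Tr T\sigma:0\le T\le\id,\ \Tr T\rho\ge1-\e\}$. When an argument of $D_H^\e$ or of the relative entropy $D$ is a set, we take the infimum over that set. For two convex sets, the minimax theorem shows that $D_H^\e$ is also the optimal worst-case performance of a single test~\cite[Lemma~31]{FFF}.

\subsection{The fattened fidelity}

Let $B$ be a finite set of sites and let $E,E'$ be auxiliary systems. An operator $K:\HH_B\otimes\HH_E\to\HH_B\otimes\HH_{E'}$ has \emph{degree at most $r$} if it is a sum of operators that each act nontrivially on at most $r$ sites of $B$. The action on the auxiliary systems is unrestricted. The degree is subadditive under products and invariant under adjoints. This filtration is the quantum Hamming metric of Kuperberg and Weaver~\cite{KW}, and it underlies the fattening of subspaces in~\cite{EH,DT,GLHL}.

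\begin{Def}
Let $\rho,\sigma$ be states on $BP$, where $P$ is a possibly trivial reference system. Let $\ket\rho_{BPE}$ and $\ket\sigma_{BPE'}$ be purifications. The \emph{$r$-fattened fidelity} is
\[
F_r(\rho,\sigma):=\max\big\{|\bra\sigma K\otimes\id_P\ket\rho|:\ \|K\|\le1,\ \deg K\le r\big\},
\]
and the \emph{Prokhorov distance} is
\[
\pi_B(\rho,\sigma):=\min_{0\le r\le|B|}\Big(\frac r{|B|}+\arccos F_r(\rho,\sigma)\Big).
\]
We write $\pi$ for $\pi_B$ when there is no reference system.
\end{Def}

The choice of purifications is irrelevant, since any two differ by a partial isometry of degree zero. By Uhlmann's theorem, $F_0(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Thus $\pi_B$ is small when the two states agree up to a superposition of few defects in $B$, with $P$ left untouched.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}[(a)]
\item $\pi_B$ is a metric, and $\pi_B(\rho,\sigma)\le\arccos F_0(\rho,\sigma)\le2\|\rho-\sigma\|_1^{1/2}$.
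\item If $\pi_B(\rho,\sigma)\le\e$, there is a contraction $K$ of degree at most $\e|B|$ with $\|K\ket\rho-\ket\sigma\|\le\e$ and $\|K^\dagger\ket\sigma-\ket\rho\|\le\e$. Conversely, if a contraction of degree at most $r$ satisfies $\|K\ket\rho-\ket\sigma\|\le\eta$, then $\pi_B(\rho,\sigma)\le r/|B|+2\sqrt\eta$.
\item Channels acting on $P$ do not increase $\pi_B$.
\item If $\emptyset\ne B'\subseteq B$, then $\pi_B(\rho,\sigma)\le\pi_{B'}(\rho_{B'P},\sigma_{B'P})+|B\setminus B'|/|B|$.
\item If $\HH_P=\bigoplus_j\HH_{P_j}$, then $F_r\big(\bigoplus_jp_j\rho_j,\bigoplus_jp_j\sigma_j\big)\le\sum_jp_jF_r(\rho_j,\sigma_j)$ for all states $\rho_j,\sigma_j$ on $BP_j$ and all probability vectors $(p_j)_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\arccos(1-\eta)\le2\sqrt\eta$ for $0\le\eta\le1$.

(a) Symmetry follows by taking adjoints. Let $K,K'$ be contractions with $\bra\sigma K\ket\rho=\cos\theta$ and $\bra\chi K'\ket\sigma=\cos\theta'$. Then $K\ket\rho=\cos\theta\ket\sigma+u$ and $K'^\dagger\ket\chi=\cos\theta'\ket\sigma+u'$, where $u,u'$ are orthogonal to $\ket\sigma$, $\|u\|\le\sin\theta$ and $\|u'\|\le\sin\theta'$. Hence $|\bra\chi K'K\ket\rho|\ge\cos(\theta+\theta')$, which gives the triangle inequality. The upper bounds follow from the choice $r=0$ and from $F_0\ge1-\frac12\|\rho-\sigma\|_1$.

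(b) If $\bra\sigma K\ket\rho=\cos\theta$, both squared norms are at most $2-2\cos\theta\le\theta^2$. For the converse, $F_r\ge1-\eta$.

(c) Add the Stinespring environment of the channel to the purifying systems.

(d) Regard $B\setminus B'$ as part of the purifying systems. An operator of degree $r$ in $B'$ has degree at most $r+|B\setminus B'|$ in $B$.

(e) Use the purifications $\sum_j\sqrt{p_j}\ket{\rho_j}\ket j$ and $\sum_j\sqrt{p_j}\ket{\sigma_j}\ket j$. The cross terms vanish because $K$ does not act on $P$.
\end{proof}

The next statement, proved in Section~\ref{sec:ouverture}, shows that closeness in $W_1$ implies closeness in $\pi$.

\begin{prop}\label{prop:W1}
For states on $N$ sites, $\pi(\rho,\sigma)\le3\big(\frac1N\|\rho-\sigma\|_{W_1}\big)^{1/8}+\frac1N$.
\end{prop}

\subsection{Five ways of being almost i.i.d.}

The \emph{past} of $\Lambda_L$ is the union of the cubes $\Lambda_L+Lz$ over all $z\in\Z^\nu$ that precede $0$ in lexicographic order. On a chain, it is the half-line to the left of the block.

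\begin{Def}\label{def:five}
We consider the following properties of a stationary state $\omega$.
\begin{enumerate}[(I)]
\item \emph{Almost block i.i.d.} For every $\e>0$ there are $L$ and a state $\sigma$ on $\Lambda_L$ such that
\[
\limsup_{m\to\infty}\pi\big(\omega_{mL},\sigma^{\otimes m^\nu}\big)\le\e .
\]
\item \emph{Certifiable at low degree.} For every $\e>0$ there is $\delta>0$ such that, for all large $n$, there are a unit vector $\ket\varphi$ within distance $\e$ of a purification of $\omega_n$ and an operator $A$ with
\[
\deg A\le\e N,\qquad\big\|A-\ketbra\varphi\big\|\le e^{-\delta N}.
\]
\item \emph{Decoupling.} For every $\e>0$ there is $\delta>0$ such that, for all large $n$, every extension $\Omega_{\Lambda_nP}$ of $\omega_n$ to any quantum system $P$ satisfies
\[
I(\Lambda_n:P)_\Omega\le\delta N\quad\Longrightarrow\quad\pi_{\Lambda_n}(\Omega,\omega_n\otimes\Omega_P)\le\e .
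\]
\item \emph{Very weak Bernoulli.} For every $\e>0$ there are arbitrarily large $L$ such that
\[
\pi_{\Lambda_L}(\omega_{\Lambda_LP},\omega_L\otimes\omega_P)\le\e
\]
for every finite subset $P$ of the past of $\Lambda_L$.
\item \emph{Finitely determined.} Every sequence $(\rho_n)_n$ that matches $\omega$ satisfies $\pi(\rho_n,\omega_n)\to0$.
\end{enumerate}
\end{Def}

Properties (I), (IV) and (V) are modelled on the classical ones. Property (III) corresponds to the classical notion of extremality, with quantum side information. Property (II) plays the role of the blowing-up property.

\subsection{Comparison with previous works}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Work & Null hypothesis & Alternative hypothesis\\
\midrule
Hayashi--Yamasaki~\cite{HY} & i.i.d. & (CC), (TEN), a full-rank state\\
Girardi et al.~\cite{GLHL} & $W_1$ almost i.i.d. & (CC), (TEN), (REP)\\
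Theorem~\ref{thm:stein} & matching a state with (I)--(V) & (CC), (REP)\\
\bottomrule
\end{tabular}
\caption{Versions of the GQSL that assume no permutation symmetry. Here (TEN) denotes closure under tensor products.}\label{tab}
\end{table}

De Palma and Trevisan~\cite{DT} introduced a quantum version of Ornstein's distance for infinite lattices, based on $W_1$. We are not aware of a previous quantum version of the equivalence in Theorem~\ref{thm:main}, for that or any other distance. Nicoara and Popa~\cite{NP} recently proved that Connes--St\o rmer Bernoulli shifts of equal entropy are conjugate. That is the analogue of Ornstein's isomorphism theorem, which compares given models. The present work concerns the other main part of his theory, which decides whether an arbitrary stationary source is Bernoulli.

Table~\ref{tab} compares our application to hypothesis testing with earlier ones. Bergh and LaRacuente~\cite{BL} treat very general null hypotheses in classes that are closed under permutations of the sites. Their rates are expressed through i.i.d.\ states, whereas ours depend on the spatial correlations of $\omega$.

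Several tools come from elsewhere. Low-degree approximations of pure states, and their link with concentration, were studied in~\cite{KAAV,AM}. The polynomial in Lemma~\ref{lem:poly} is a standard small-error approximation of the AND function~\cite{KLS,BCWZ}. The proof of Lemma~\ref{lem:transport} adapts the catalyst, or transducer, construction from quantum query complexity~\cite{BY,BJY}. The implication (IV)$\Rightarrow$(V) follows the outline of the classical proof~\cite{Ornstein,Shields}, with the Fawzi--Renner recovery map~\cite{FR} in place of conditioning.

\section{A quantum Ornstein--Weiss theorem}\label{sec:main}

\begin{thm}[Characterisation of almost block i.i.d.\ sources]\label{thm:main}
For every stationary state $\omega$ of a lattice $\Z^\nu$ of qudits, the properties \textup{(I)--(V)} of Definition~\ref{def:five}, stated in terms of the distance $\pi$, are equivalent. When they hold, one can take $\sigma=\omega_L$ in \textup{(I)}, for every sufficiently large $L$.
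\end{thm}

\begin{proof}
The proof occupies Section~\ref{sec:proof}. Section~\ref{sec:ouverture} establishes a chain rule for the fattened fidelity. Section~\ref{sec:first} proves (I)$\Rightarrow$(II)$\Rightarrow$(III), and Section~\ref{sec:second} proves (III)$\Rightarrow$(IV)$\Rightarrow$(V)$\Rightarrow$(I).
\end{proof}

We call a stationary state with these properties a \emph{Bernoulli state}. The theorem assumes no rate of mixing, no area law and no condition on the rank. Note that (I) and (V) do not mention any reference system, and yet they imply decoupling from arbitrary quantum side information.

\begin{cor}[Closure]
Let $\omega^{(j)}$ be Bernoulli states and let $\omega$ be stationary. If
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\pi\big(\omega_n,\omega_n^{(j)}\big)=0,
\]
then $\omega$ is a Bernoulli state. The same holds with $\frac1N\|\omega_n-\omega^{(j)}_n\|_{W_1}$ in place of $\pi$.
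\end{cor}

\begin{proof}
Property (I) passes to such limits by the triangle inequality. The second claim follows from Proposition~\ref{prop:W1}.
\end{proof}

\begin{rem}[Examples]\label{rem:examples}
Suppose that, for every $\e>0$, there are arbitrarily large $L$ and sets $B'\subseteq\Lambda_L$ with $|B'|\ge(1-\e)L^\nu$ such that $\|\omega_{B'P}-\omega_{B'}\otimes\omega_P\|_1\le\e$ for all finite $P$ in the past of $\Lambda_L$. Then (IV) holds by Lemma~\ref{lem:basic}(a,d). This covers every stationary state in which regions beyond a fixed distance are independent, such as a stationary output of a finite-depth local circuit acting on a product state. It also covers the thermal states of translation-invariant finite-range chains at any positive temperature, in which the mutual information between two intervals decays with their distance, uniformly in their lengths~\cite{BCP}.
\end{rem}

\begin{rem}[Scope]
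By Proposition~\ref{prop:W1}, a state that is almost block i.i.d.\ in normalised $W_1$ distance has all five properties. We do not know whether it must be finitely determined in $W_1$ distance. The obstacle is Proposition~\ref{prop:decouple}, which builds a contraction of low degree that need not be a short product of single-site operations.
\end{rem}

\section{Applications}\label{sec:app}

We first identify a class of observables whose statistics are continuous in $\pi$. For $0<p<1$ and a full-rank single-site state $\tau$, let $\Delta_p$ be the channel that replaces each site by $\tau$ independently with probability $p$. With $c_p:=-\log(1-p)$, every state $\sigma$ on $\Lambda_n$ satisfies
\begin{equation}\label{eq:dom}
\sigma\le e^{Nc_p}\Delta_p(\sigma).
\end{equation}

\subsection{Tame observables}

We call a sequence $(H_n)_n$ of self-adjoint operators on $\Lambda_n$ \emph{tame} if $\|H_n\|=O(N)$ and $\|[H_n,K_n]\|=o(N)$ for every sequence of contractions $K_n$ of degree $o(N)$. Finite sums of tame sequences are tame.

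\begin{lemma}\label{lem:tame}
The following sequences are tame:
\begin{enumerate}[(a)]
\item sums of uniformly bounded terms, one on each translate of a fixed cube;
\item diagonal operators of norm $O(N)$ given by functions that are $1$-Lipschitz for the Hamming distance;
\item $-\log\Delta_p(\sigma_n)$, for fixed $p,\tau$ and arbitrary states $\sigma_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), after splitting the sum into finitely many parts, we may assume that the terms have disjoint supports. We claim that in all three cases there is a constant $C\ge1$ such that
\begin{equation}\label{eq:weyl}
\big\|e^{\pm H_n/2}We^{\mp H_n/2}\big\|\le C^{|S|}
\end{equation}
for every tensor product $W$ of Weyl unitaries supported on a set $S$. In case (a), at most $|S|$ terms fail to commute with $W$. In case (b), $W$ permutes the basis strings up to phases, and changes at most $|S|$ symbols. In case (c), put $G=\Delta_p(\sigma_n)$ and let $\lambda$ be the least eigenvalue of $\tau$. Then
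\[
WGW^\dagger\le d^{|S|}\,\id_S\otimes\Tr_SG\le\Big(\frac d{p\lambda}\Big)^{|S|}G .
\]
The first inequality holds because the middle operator is the sum of the conjugates of $G$ by all Weyl strings on $S$. The second follows from $G\ge p^{|S|}\tau^{\otimes S}\otimes\Tr_SG$. Applying this to $W$ and to $W^\dagger$ gives~\eqref{eq:weyl}. Moreover $G\ge(p\lambda)^N\id$, so $\|H_n\|=O(N)$.

Now expand a contraction of degree $r=o(N)$ as $K=\sum_WW\otimes K_W$. Each $K_W=d^{-N}\Tr_{\Lambda_n}(W^\dagger K)$ is a contraction, and there are $e^{o(N)}$ strings of weight at most $r$. Hence $f(z):=e^{zH_n}Ke^{-zH_n}$ has norm at most $e^{a_n}$ on the lines $\operatorname{Re}z=\pm\frac12$, for some $1\le a_n=o(N)$. It has norm at most one on the imaginary axis. The three-lines theorem gives $\|f(z)\|\le e^{2a_n|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le\frac12$. Cauchy's estimate on the circle $|z|=1/(2a_n)$ yields $\|[H_n,K]\|=\|f'(0)\|\le2ea_n$.
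\end{proof}

\begin{lemma}\label{lem:conc}
Let $(H_n)_n$ be tame.
\begin{enumerate}[(a)]
\item If $\pi(\rho_n,\sigma_n)\to0$, then $\Tr(\rho_n-\sigma_n)H_n=o(N)$.
\item If $\omega$ is a Bernoulli state and $(\rho_n)_n$ matches $\omega$, then
\[
\Tr\rho_n\big(H_n-\Tr\omega_nH_n\big)^2=o(N^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $K_n$ from Lemma~\ref{lem:basic}(b). Consecutive members of the list
\[
\bra{\sigma_n}H_n\ket{\sigma_n},\quad\bra{\sigma_n}H_nK_n\ket{\rho_n},\quad\bra{\sigma_n}K_nH_n\ket{\rho_n},\quad\bra{\rho_n}H_n\ket{\rho_n}
\]
differ by $o(N)$.

(b) Let $\e$ tend to zero slowly in (II). This gives unit vectors with $\|\ket{\varphi_n}-\ket{\omega_n}\|\to0$ whose projectors are within $o(1)$ of contractions of degree $o(N)$. Therefore
\[
\big\|\big(H_n-\bra{\varphi_n}H_n\ket{\varphi_n}\big)\ket{\varphi_n}\big\|\le\big\|[H_n,\ketbra{\varphi_n}]\big\|=o(N).
\]
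With $h_n:=\Tr\omega_nH_n$, it follows that $\|(H_n-h_n)\ket{\omega_n}\|=o(N)$. By (V), there are contractions $K_n$ of degree $o(N)$ with $\|K_n\ket{\omega_n}-\ket{\rho_n}\|\to0$. Hence
\[
\|(H_n-h_n)\ket{\rho_n}\|\le\|K_n(H_n-h_n)\ket{\omega_n}\|+\|[H_n,K_n]\|+o(N)=o(N).\qedhere
\]
\end{proof}

We can now check that our notions reduce to the known ones.

\begin{prop}\label{prop:consistent}
\leavevmode
\begin{enumerate}[(a)]
\item For every stationary $\omega$, if $\pi(\rho_n,\omega_n)\to0$ then $(\rho_n)_n$ matches $\omega$.
\item If $\omega_n=\rho^{\otimes N}$, the following are equivalent: $(\rho_n)_n$ matches $\omega$; $\pi(\rho_n,\omega_n)\to0$; $\|\rho_n-\omega_n\|_{W_1}=o(N)$.
\item If $\rho_n,\sigma_n$ are diagonal in the product basis, then $\pi(\rho_n,\sigma_n)\to0$ if and only if $\|\rho_n-\sigma_n\|_{W_1}=o(N)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The averaged marginals converge by Lemmas~\ref{lem:tame}(a) and~\ref{lem:conc}(a). By Lemma~\ref{lem:tame}(c) and~\eqref{eq:dom},
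\[
S(\rho_n)\le-\Tr\rho_n\log\Delta_p(\omega_n)=-\Tr\omega_n\log\Delta_p(\omega_n)+o(N)\le S(\omega_n)+Nc_p+o(N).
\]
The same holds with the two sequences exchanged, and $p$ is arbitrary.

(b) An i.i.d.\ state satisfies (I). The first two conditions are thus equivalent by (a) and Theorem~\ref{thm:main}, and the third implies them by Proposition~\ref{prop:W1}. Assume the first two, and let $\rho_{n,x}$ be the marginal at the site $x$. The observable $\sum_x\operatorname{sgn}(\rho_{n,x}-\rho)$, whose term of index $x$ acts on the site $x$, is tame. So $\sum_x\|\rho_{n,x}-\rho\|_1=o(N)$. It follows that $\|\bigotimes_x\rho_{n,x}-\rho^{\otimes N}\|_{W_1}=o(N)$ and that
\[
D\Big(\rho_n\Big\|\bigotimes\nolimits_x\rho_{n,x}\Big)=\sum_xS(\rho_{n,x})-S(\rho_n)=o(N).
\]
We conclude with the quantum Marton inequality $\|\alpha-\beta\|_{W_1}\le\sqrt{ND(\alpha\|\beta)/2}$, valid for product states $\beta$~\cite{DMTL}.

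(c) On diagonal states, $W_1$ is the classical Wasserstein distance~\cite{DMTL}. Use Kantorovich duality with Lemmas~\ref{lem:tame}(b) and~\ref{lem:conc}(a) in one direction, and Proposition~\ref{prop:W1} in the other.
\end{proof}

By (c) and the last sentence of Theorem~\ref{thm:main}, the diagonal Bernoulli states of a chain are exactly the almost block independent processes, that is, the classical Bernoulli processes~\cite{ShieldsABI}. In particular, not every mixing state is a Bernoulli state~\cite{Kalikow}.

\subsection{A robust Stein's lemma for correlated sources}

\begin{thm}\label{thm:stein}
Let $\omega$ be a Bernoulli state, let $(\mathcal S^{(n)})_n$ satisfy \textup{(CC)} and \textup{(REP)}, and let $\e\in(0,1)$.
\begin{enumerate}
\item \emph{(Individual sources).} If $(\rho_n)_n$ matches $\omega$, then
\[
D_H^\e\big(\rho_n\big\|\mathcal S^{(n)}\big)=D\big(\omega_n\big\|\mathcal S^{(n)}\big)+o(N).
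\]
\item \emph{(Universal tests).} The same formula holds for $D_H^\e(\mathcal F^{(n)}\|\mathcal S^{(n)})$, whenever $\mathcal F^{(n)}$ are nonempty convex sets such that every sequence $\rho_n\in\mathcal F^{(n)}$ matches $\omega$.
\end{enumerate}
\end{thm}

The statement is written as a difference because, without closure under tensor products, $D(\omega_n\|\mathcal S^{(n)})/N$ need not converge. By Proposition~\ref{prop:consistent}(b), the case of an i.i.d.\ chain contains the Wasserstein-robust GQSL of~\cite{GLHL}.

\begin{proof}
Write $s=s(\omega)$, and define $\Delta_p$ with the state $\tau$ of (REP). By (CC) and (REP), $\Delta_p$ maps $\mathcal S^{(n)}$ into itself.

\paragraph{Step 1: The information spectrum.}
By~\eqref{eq:dom}, $-\Tr\omega_n\log\Delta_p(\omega_n)\le S(\omega_n)+Nc_p$. Lemma~\ref{lem:conc}(b) then shows that the projector $\{\Delta_p(\omega_n)\ge e^{-N(s+2c_p)}\}$ has $\rho_n$-weight tending to one. Its rank is at most $e^{N(s+2c_p)}$. Hence that many of the largest eigenvalues of $\rho_n$ carry weight $1-o(1)$, and the eigenvalues below $e^{-N(s+3c_p)}$ carry weight at most $o(1)+e^{-Nc_p}$.

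Let $Z_n$ be the outcome of measuring $-\frac1N\log\rho_n$ on $\rho_n$. As $p$ is arbitrary, $(Z_n-s)_+\to0$ in probability. It also converges in mean, because $\Pr(Z_n>\log d+t)\le e^{-Nt}$. Since $\mathbb EZ_n\to s$, we conclude that $Z_n\to s$ in probability.

\paragraph{Step 2: A single noisy alternative.}
Fix $p$, let $\sigma_n$ be arbitrary states, and put $G_n=\Delta_p(\sigma_n)$ and $g_n=-\Tr\omega_n\log G_n$. We claim that
\begin{equation}\label{eq:single}
D_H^\e(\rho_n\|G_n)=g_n-Ns+o(N)=D(\omega_n\|G_n)+o(N).
\end{equation}
We use the two-projector argument of~\cite{BSS}. For $\gamma>0$, let
\[
Q=\{|\log G_n+g_n|\le\gamma N\},\qquad\Pi=\{|\log\rho_n+Ns|\le\gamma N\}.
\]
Both have $\rho_n$-weight tending to one, by Lemma~\ref{lem:conc}(b) and Step~1. The test $Q\Pi Q$ therefore accepts $\rho_n$ with probability tending to one, and
\[
\Tr Q\Pi QG_n\le e^{-g_n+\gamma N}\Tr\Pi\le e^{-g_n+Ns+2\gamma N}.
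\]
Conversely, every test with $\Tr T\rho_n\ge1-\e$ satisfies
\[
\Tr TG_n\ge e^{-g_n-\gamma N}\Tr QTQ\ge e^{-g_n+Ns-2\gamma N}\Tr(QTQ\,\Pi\rho_n),
\]
and the last trace is at least $1-\e-o(1)$. This proves~\eqref{eq:single}.

\paragraph{Step 3: The composite problem.}
For the converse, let $\sigma_n$ minimise $D(\omega_n\|\cdot)$ over $\mathcal S^{(n)}$. By~\eqref{eq:single} and~\eqref{eq:dom},
\[
D_H^\e(\rho_n\|\mathcal S^{(n)})\le D(\omega_n\|G_n)+o(N)\le D(\omega_n\|\mathcal S^{(n)})+Nc_p+o(N).
\]
For achievability, let $\sigma_n$ instead minimise $D_H^\e(\rho_n\|\cdot)$ over $\mathcal S^{(n)}$, up to an additive constant. The same two relations give
\[
D_H^\e(\rho_n\|\sigma_n)\ge D_H^\e(\rho_n\|G_n)-Nc_p\ge D(\omega_n\|\mathcal S^{(n)})-Nc_p-o(N).
\]
Letting $p\to0$ proves the first claim. The second follows by applying it to states $\rho_n\in\mathcal F^{(n)}$ that attain the infimum up to an additive constant.
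\end{proof}

\subsection{Free energy and block unitaries}

For an equilibrium state, the matching condition reduces to a single number. Let $h$ be a self-adjoint operator on $\Lambda_k$, and let $H_n$ be the sum of its translates in $\Lambda_n$. For $0<\beta<\infty$, the free energy density of a stationary state $\mu$ is $f(\mu):=\Tr\mu_kh-s(\mu)/\beta$.

\begin{cor}
Suppose that $f$ has a unique stationary minimiser $\omega$, and that $\omega$ is a Bernoulli state. If
\[
\limsup_{n\to\infty}\frac1N\Big(\Tr\rho_nH_n-\frac{S(\rho_n)}\beta\Big)\le f(\omega),
\]
then $(\rho_n)_n$ matches $\omega$. In particular, $\pi(\rho_n,\omega_n)\to0$ and Theorem~\ref{thm:stein} applies.
\end{cor}

\begin{proof}
Every subsequence has a further subsequence along which all the averaged marginals converge. Their limits form a stationary state $\mu$, and $\Tr\rho_nH_n/N\to\Tr\mu_kh$. Tile $\Lambda_n$ by cubes of side $\ell$ and average over the offset of the tiling. Subadditivity and concavity give $S(\rho_n)/N\le S(\bar\rho_n^{(\ell)})/\ell^\nu+o(1)$, so $\limsup S(\rho_n)/N\le s(\mu)$. Hence $f(\mu)\le f(\omega)$ and $\mu=\omega$. The hypothesis then also gives $\liminf S(\rho_n)/N\ge s(\omega)$.
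\end{proof}

The next statement says that the entropy density is the only obstruction to preparing a Bernoulli state from an i.i.d.\ one by block unitaries.

\begin{cor}
Let $\omega$ be a Bernoulli state and let $\rho$ be a single-site state with $S(\rho)=s(\omega)$. For every $\e>0$ there are $L$ and a unitary $U$ on $\Lambda_L$ such that
\[
\limsup_{m\to\infty}\pi\Big(\omega_{mL},\big(U\rho^{\otimes L^\nu}U^\dagger\big)^{\otimes m^\nu}\Big)\le\e .
\]
\end{cor}

\begin{proof}
Write $s=s(\omega)$. If $s=\log d$, all the states involved are maximally mixed, so assume $s<\log d$. Fix $k$ and $0<\eta<1$, let $L$ be a large multiple of $k$, and tile $\Lambda_L$ by cubes of side $k$. Consider the product basis built from an eigenbasis of $\omega_k$, and set aside a fraction $\eta$ of the cubes. Call a basis vector good if its empirical distribution on the other cubes is within $\eta$ of the spectrum of $\omega_k$ in total variation. By the method of types and $S(\omega_k)\ge k^\nu s$, there are at least
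\[
\exp\big(L^\nu[(1-\eta)s+\eta\log d-o(1)]\big)
\]
good vectors. This is more than the size of a typical set of eigenvectors of $\rho^{\otimes L^\nu}$. Let $U$ map an eigenbasis of $\rho^{\otimes L^\nu}$ onto our basis, sending the typical vectors to good ones.

The state $U\rho^{\otimes L^\nu}U^\dagger$ has entropy $L^\nu s$. Its averaged marginal on $\Lambda_\ell$ is within $O(\eta+\ell/k)+o(1)$ of $\omega_\ell$. Now let $k\to\infty$ and $\eta\to0$, with $L$ growing fast enough, and apply Lemma~\ref{lem:diagonal} below.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof does not use Section~\ref{sec:app}. It rests on three statements.
\begin{itemize}
\item Lemma~\ref{lem:chain} is a chain rule. Composing one approximate conversion per block would add up their errors. We show that each error can instead be paid for by a few defects in its own block.
\item Proposition~\ref{prop:decouple} turns a low-degree certificate into a decoupling operation. It replaces the classical gluing of couplings.
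\item Proposition~\ref{prop:FD} transfers the very weak Bernoulli property from $\omega$ to any sequence that matches it.
\end{itemize}

\subsection{Ouverture. A chain rule for the fattened fidelity}\label{sec:ouverture}

\begin{Def}
A \emph{move} on a set $B$ of sites consists of a vector $x\in\HH_B\otimes\HH_E$, not necessarily normalised, operators $K_1,\dots,K_q$ on $\HH_B\otimes\HH_E$ with $\sum_aK_a^\dagger K_a\le\id$, and integers $r_a\ge\max\{1,\deg K_a\}$. Its \emph{effect} and its \emph{cost} are, respectively,
\[
\Tr_E\Big(xx^\dagger-\sum_aK_axx^\dagger K_a^\dagger\Big)\qquad\text{and}\qquad\sum_ar_a\|K_ax\|^2 .
\]
\end{Def}

Finitely many moves can be combined by taking the direct sum of their auxiliary spaces. Both the effects and the costs then add. We also need the following example. If $X,Y\ge0$ and $\Tr_SX=\Tr_SY$ for a nonempty set $S\subseteq B$, then
\begin{equation}\label{eq:elementary}
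X-Y\text{ is the effect of a move of cost }|S|\Tr X .
\end{equation}
Indeed, purifications of $X$ and $Y$ both purify $\Tr_SX$, so they differ by a unitary on $SE$.

\begin{lemma}[From mean degree to worst-case degree]\label{lem:transport}
Let $\rho,\sigma$ be states on $B$. If $\rho-\sigma$ is the effect of a move of cost at most $w$, then
\[
\pi(\rho,\sigma)\le3\Big(\frac w{|B|}\Big)^{1/8}+\frac1{|B|}.
\]
\end{lemma}

\begin{proof}
By hypothesis, the vectors $\ket\rho\oplus\bigoplus_aK_ax$ and $\ket\sigma\oplus x$ have the same marginal on $B$. Here the direct sums are taken in the auxiliary spaces. There is therefore a partial isometry $V$, acting only on the auxiliary spaces, such that
\begin{equation}\label{eq:V}
V\Big(\ket\rho\oplus\bigoplus_aK_ax\Big)=\ket\sigma\oplus x .
\end{equation}
Fix an integer $T\ge1$. Given an input vector $u$ and an initial vector $y$, set $x_t=y$ for $t\le0$, and define recursively
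\begin{equation}\label{eq:rec}
v_t\oplus x_t:=V\Big(u\oplus\bigoplus_aK_ax_{t-r_a}\Big),\qquad t=1,\dots,T .
\end{equation}
Take squared norms and sum over $t$. For each $a$, at most $r_a$ of the indices $t-r_a$ are nonpositive. Since $\sum_aK_a^\dagger K_a\le\id$, we get
\[
\sum_{t=1}^T\big(\|v_t\|^2+\|x_t\|^2\big)\le T\|u\|^2+\sum_ar_a\|K_ay\|^2+\sum_{t=1}^T\|x_t\|^2 .
\]
The average $\bar v(u,y):=\frac1T\sum_tv_t$ is linear in $(u,y)$, and by convexity
\begin{equation}\label{eq:energy}
\|\bar v(u,y)\|^2\le\|u\|^2+\frac1T\sum_ar_a\|K_ay\|^2 .
\end{equation}

Define $Ku:=\bar v(u,0)$. This is a contraction by~\eqref{eq:energy}. When $y=0$, induction in~\eqref{eq:rec} shows that $u\mapsto v_t\oplus x_t$ has degree at most $t-1$, because the operator $K_a$ comes with a delay of $r_a\ge\deg K_a$ steps. Hence $\deg K\le T$. By~\eqref{eq:V}, $\bar v(\ket\rho,x)=\ket\sigma$. Therefore
\[
\|\ket\sigma-K\ket\rho\|=\|\bar v(0,x)\|\le\sqrt{w/T}.
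\]
If $w\le|B|$, take $T=\max\{1,\lceil\sqrt{w|B|}\,\rceil\}$ and apply Lemma~\ref{lem:basic}(b). If $w>|B|$ the claim is trivial, since $F_{|B|}(\rho,\sigma)=1$ and so $\pi\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W1}]
Apply~\eqref{eq:elementary} to each term of an optimal decomposition~\eqref{eq:W1}. This gives a move with effect $\rho-\sigma$ and cost $\|\rho-\sigma\|_{W_1}$.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $\rho$ be a state on blocks $B_1,\dots,B_M$ of $b$ sites each, let $\sigma$ be a state on one block, and let $1\le r\le b$ be an integer. Put
\[
f_j:=F_r\big(\rho_{B_1\cdots B_j},\,\rho_{B_1\cdots B_{j-1}}\otimes\sigma\big),
\]
where $B_1\cdots B_{j-1}$ is the reference system. Then
\[
\pi\big(\rho,\sigma^{\otimes M}\big)\le3\Big(\frac rb+\frac2M\sum_{j=1}^M\sqrt{1-f_j^2}\Big)^{1/8}+\frac1{Mb}.
\]
\end{lemma}

\begin{proof}
Let $\rho^{(j)}:=\rho_{B_1\cdots B_j}\otimes\sigma^{\otimes(M-j)}$. By the definition of $f_j$, there are purifications $x$ of $\rho^{(j)}$ and $x'$ of $\rho^{(j-1)}$ on a common space, and a contraction $K$ on $B_jE$ of degree at most $r$, such that $\langle x',Kx\rangle=f_j$.

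Complete $K$ by $K':=(\id-K^\dagger K)^{1/2}$. This operator acts on $B_jE$, so it has degree at most $b$, and $\|K'x\|^2\le1-f_j^2$. The move given by $x$, $K$ and $K'$ has cost at most $r+b(1-f_j^2)$. Its effect is $\rho^{(j)}-Y$, where $Y$ is the state purified by $Kx\oplus K'x$.

We have $F_0(Y,\rho^{(j-1)})\ge f_j$. So $Z:=Y-\rho^{(j-1)}$ satisfies $\frac12\|Z\|_1\le\sqrt{1-f_j^2}$. Moreover, $K$ and $K'$ form a trace-preserving operation on $B_jE$, and therefore
\[
\Tr_{B_j}Y=\Tr_{B_j}\rho^{(j)}=\Tr_{B_j}\rho^{(j-1)} .
\]
The positive and negative parts of $Z$ thus have the same marginal outside $B_j$. By~\eqref{eq:elementary}, $Z$ is the effect of a move of cost at most $b\sqrt{1-f_j^2}$.

Together, the two moves have effect $\rho^{(j)}-\rho^{(j-1)}$ and cost at most $r+2b\sqrt{1-f_j^2}$. Sum over $j$ and apply Lemma~\ref{lem:transport}.
\end{proof}

\subsection{First act. From block independence to decoupling}\label{sec:first}

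\begin{lemma}[{cf.~\cite{KLS,BCWZ}}]\label{lem:poly}
For every $0<\e<1$ there is $c>0$ such that, for all large $M$, some real polynomial $g$ of degree at most $\e M$ satisfies $g(0)=1$ and $|g(j)|\le e^{-cM}$ for $j=1,\dots,M$.
\end{lemma}

\begin{proof}
Choose $0<\alpha<\e/2$ so small that the binary entropy satisfies $h_2(\alpha)<\e\sqrt\alpha$. Let $a=\lceil\alpha M\rceil$ and $k=\lfloor\e M/2\rfloor$. With $T_k$ the Chebyshev polynomial, set
\[
g(x):=\prod_{i=1}^a\Big(1-\frac xi\Big)\cdot\frac{T_k\big(\frac{M+a-2x}{M-a}\big)}{T_k\big(\frac{M+a}{M-a}\big)} .
\]
Then $g(0)=1$, and $g$ vanishes at $1,\dots,a$. At an integer $a<j\le M$, the product has modulus $\binom{j-1}a\le\binom Ma$, and the numerator has modulus at most one. The denominator is at least $\frac12e^{2k\sqrt{a/M}}$. Hence $|g(j)|\le\exp\big(M[h_2(\alpha)-\e\sqrt\alpha+o(1)]\big)$.
\end{proof}

\begin{prop}
\textup{(I)} implies \textup{(II)}.
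\end{prop}

\begin{proof}
Fix $0<\e<\frac12$. By (I), there are $L$ and $\sigma$ such that $\pi(\omega_{mL},\sigma^{\otimes M})\le\e$ for all large $m$, where $M=m^\nu$. First let $n=mL$, and write $\ket\Sigma=\ket\sigma^{\otimes M}$. There is a contraction $K$ of degree at most $\e N$ with $\|K\ket\Sigma-\ket{\omega_n}\|\le\e$.

The operator $J:=\sum_{j=1}^M(\id-\ketbra\sigma_j)$ has degree at most $L^\nu$. Its spectrum lies in $\{0,\dots,M\}$, and its kernel is spanned by $\ket\Sigma$. With $g$ as in Lemma~\ref{lem:poly}, $g(J)$ has degree at most $\e N$ and is within $e^{-cM}$ of $\ketbra\Sigma$. Put
\[
\ket\varphi:=\frac{K\ket\Sigma}{\|K\ket\Sigma\|},\qquad A:=\frac{Kg(J)K^\dagger}{\|K\ket\Sigma\|^2}.
\]
Then $\|\ket\varphi-\ket{\omega_n}\|\le2\e$ and $\deg A\le3\e N$. Since $K$ is a contraction and $\|K\ket\Sigma\|\ge\frac12$,
\[
\big\|A-\ketbra\varphi\big\|\le4e^{-cN/L^\nu}.
\]
For general $n$, apply this to $m=\lceil n/L\rceil$, and regard the $o(N)$ sites of $\Lambda_{mL}\setminus\Lambda_n$ as part of the purifying system. As $\e$ is arbitrary, (II) follows.
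\end{proof}

The exponent $c/L^\nu$ may be far smaller than $\e$. A factor such as $e^{\e N}$ in the norm of $K$ would therefore destroy the estimate. This is the reason for the norm constraint in the definition of $F_r$.

We need the following smoothing lemma of Datta and Renner~\cite{DR}, whose short proof we recall.

\begin{lemma}\label{lem:DR}
Let $\alpha$ be a state and let $\beta\ge0$ satisfy $\Tr(\alpha-\beta)_+\le\e$. There is a contraction $G$ such that $G\alpha G^\dagger\le\beta$ and $\|G\ket\alpha-\ket\alpha\|\le\sqrt{2\e}$ for every purification of $\alpha$.
\end{lemma}

\begin{proof}
Let $\beta':=\beta+(\alpha-\beta)_+$, so that $\beta'\ge\alpha$ and $\beta'\ge\beta$. Put $G:=\beta^{1/2}\beta'^{-1/2}$, with the inverse taken on the support. This is a contraction, and $G\alpha G^\dagger\le\beta$. With $\bar G:=(G+G^\dagger)/2\le\id$,
\[
\tfrac12\|G\ket\alpha-\ket\alpha\|^2\le\Tr(\id-\bar G)\alpha\le\Tr(\id-\bar G)\beta'=\Tr\beta'-\Tr\beta^{1/2}\beta'^{1/2}\le\Tr\beta'-\Tr\beta\le\e.\qedhere
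\]
\end{proof}

\begin{prop}\label{prop:decouple}
\textup{(II)} implies \textup{(III)}.
\end{prop}

\begin{proof}
Fix $0<\e<1$ and write $B=\Lambda_n$. Let $\delta_0$, $\ket\varphi_{BE_0}$ and $A$ be given by (II). Put $\delta:=\e\delta_0/2$ and $\lambda:=e^{\delta_0N}$. Let $\Omega_{BP}$ extend $\omega_n$, with $I(B:P)_\Omega\le\delta N$, and let $\ket\Omega_{BPE}$ purify it. All the estimates below are uniform in $P$ and $\Omega$.

\paragraph{Step 1: An operator inequality.}
The projector $\{\Omega>\lambda\,\omega_n\otimes\Omega_P\}$ has weight at most $1/\lambda$ under $\omega_n\otimes\Omega_P$. If $a$ is its weight under $\Omega$, data processing gives $I(B:P)_\Omega\ge a\log\lambda-\log2$. Hence, for large $n$,
\[
\Tr(\Omega-\lambda\,\omega_n\otimes\Omega_P)_+\le a\le\e .
\]
We also have $\Tr(\omega_n-\varphi_B)_+\le\e$. Let $G_1$ on $BP$ and $G_2$ on $B$ be the contractions that Lemma~\ref{lem:DR} gives for these two pairs. The vector $\ket\xi:=G_2G_1\ket\Omega$ satisfies
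\begin{equation}\label{eq:xi}
\|\ket\xi-\ket\Omega\|\le2\sqrt{2\e},\qquad\xi_{BP}\le\lambda\,\varphi_B\otimes\Omega_P .
\end{equation}
Let $\ket\mu_{PP'}$ purify $\Omega_P$. The operator inequality in~\eqref{eq:xi} is equivalent to a factorisation
\[
\ket\xi=X\big(\ket\varphi\otimes\ket\mu\big),\qquad X:\HH_{E_0}\otimes\HH_{P'}\to\HH_E,\qquad\|X\|\le\sqrt\lambda .
\]
The operator $X$ has degree zero.

\paragraph{Step 2: An ideal decoupling operation.}
Define $Y:\HH_{P'}\to\HH_B\otimes\HH_E$ by $Yv:=X(\ket\varphi\otimes v)$, so that $\ket\xi=Y\ket\mu$. Let $Y=WR$ be its polar decomposition, with $R=(Y^\dagger Y)^{1/2}$. Let $\Pi:=\{R\ge\e\}$ and $Z:=R^{-1}\Pi$, so that $\|Z\|\le1/\e$.

Let $\widetilde W$ be a copy of $W$ that maps $P'$ into a new auxiliary system $\widetilde B\widetilde E$. It has degree zero. We put a tilde on a vector to indicate that $BE$ has been relabelled as $\widetilde B\widetilde E$. Set
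\[
K_0:=\big(\ketbra\varphi\otimes\widetilde WZ\big)X^\dagger=\ket\varphi\otimes\widetilde WZY^\dagger .
\]
This operator maps $BE$ to $BE_0\widetilde B\widetilde E$ and does not act on $P$. It is a contraction, because $ZY^\dagger YZ=\Pi$. Moreover,
\[
K_0\ket\xi=\ket\varphi\otimes\widetilde WR\Pi\ket\mu,\qquad\widetilde WR\ket\mu=\ket{\tilde\xi},\qquad\|R(\id-\Pi)\|\le\e .
\]
Using~\eqref{eq:xi} twice, and $\|\ket\varphi-\ket{\omega_n}\|\le\e$, we obtain
\begin{equation}\label{eq:ideal}
\big\|K_0\ket\Omega-\ket{\omega_n}\otimes\ket{\widetilde\Omega}\big\|\le2\e+4\sqrt{2\e}.
\end{equation}
The vector $\ket{\omega_n}\otimes\ket{\widetilde\Omega}$ purifies $\omega_n\otimes\Omega_P$.

\paragraph{Step 3: Reducing the degree.}
In the first expression for $K_0$, only the factor $\ketbra\varphi$ acts on $B$. Replace it by $A$. The operator $K_1:=(A\otimes\widetilde WZ)X^\dagger$ has degree at most $\e N$, and
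\[
\|K_1-K_0\|\le e^{-\delta_0N}\,\frac{\sqrt\lambda}\e=\frac{e^{-\delta_0N/2}}\e\longrightarrow0 .
\]
So the contraction $K_1/\max\{1,\|K_1\|\}$ satisfies~\eqref{eq:ideal} up to $o(1)$. By Lemma~\ref{lem:basic}(b),
\[
\pi_B(\Omega,\omega_n\otimes\Omega_P)\le\e+2\big(2\e+4\sqrt{2\e}\big)^{1/2}+o(1).
\]
As $\e$ is arbitrary, (III) follows.
\end{proof}

\subsection{Second act. From decoupling to finite determination}\label{sec:second}

\begin{lemma}\label{lem:past}
For every stationary state $\omega$ and every $L$,
\[
\inf_PS(\Lambda_L|P)_\omega=L^\nu s(\omega),
\]
where $P$ ranges over the finite subsets of the past of $\Lambda_L$.
\end{lemma}

\begin{proof}
Tile $\Lambda_{mL}$ by $m^\nu$ cubes of side $L$, and expand $S(\omega_{mL})$ by the chain rule in lexicographic order. By stationarity every term is at least the infimum, which is therefore at most $L^\nu s(\omega)$. Now fix $P$. For all but $o(m^\nu)$ cubes, the earlier cubes contain the corresponding translate of $P$. By strong subadditivity these terms are at most $S(\Lambda_L|P)_\omega$, and the others are at most $L^\nu\log d$. Letting $m\to\infty$ gives the reverse inequality.
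\end{proof}

\begin{prop}
\textup{(III)} implies \textup{(IV)}.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:past}, $I(\Lambda_L:P)_\omega\le S(\omega_L)-L^\nu s(\omega)=o(L^\nu)$, uniformly over the finite subsets $P$ of the past.
\end{proof}

For the next step we use the theorem of Fawzi and Renner~\cite{FR}: for every state $\Theta_{BPC}$ there is a channel $\mathcal R$ from $P$ to $PC$ such that
\begin{equation}\label{eq:FR}
F_0\big(\Theta,\mathcal R(\Theta_{BP})\big)\ge e^{-I(B:C|P)_\Theta/2}.
\end{equation}

\begin{prop}\label{prop:FD}
\textup{(IV)} implies \textup{(V)}.
\end{prop}

\begin{proof}
Let $(\rho_n)_n$ match $\omega$, write $s=s(\omega)$, and fix $0<\e<\frac17$. Choose $L$ as in (IV), with $b:=L^\nu\ge1/\e$, and put $B=\Lambda_L$. By Lemma~\ref{lem:past}, there is a finite subset $P_0$ of the past of $B$ such that
\begin{equation}\label{eq:P0}
S(B|P_0)_\omega\le bs+\e^2 .
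\end{equation}

\paragraph{Step 1: The far past carries little information.}
There are $b$ tilings of the lattice by cubes $B_x:=B+x$, one for each class of $x$ modulo $L\Z^\nu$. In each tiling, the cubes contained in $\Lambda_n$ form a box that misses only $o(N)$ sites. For such a cube, let $P_x$ be the union of the earlier cubes of its box. Let $X_n$ be the set of all $x$, in any of the tilings, with $B_x\subseteq\Lambda_n$ and $P_0+x\subseteq P_x$. Then $|X_n|=N-o(N)$.

By the chain rule, the terms $S(B_x|P_x)_{\rho_n}$ of any one box add up to at least $S(\rho_n)-o(N)$. Each has modulus at most $b\log d$. Summing over the $b$ tilings gives
\begin{equation}\label{eq:avg}
\frac1{|X_n|}\sum_{x\in X_n}S(B_x|P_x)_{\rho_n}\ge bs-o(1).
\end{equation}
Identify $B_x$ with $B$ and $P_0+x$ with $P_0$. Define $\HH_C:=\bigoplus_{x\in X_n}\HH_{P_x\setminus(P_0+x)}$ and
\[
\Theta_{BP_0C}:=\bigoplus_{x\in X_n}\frac1{|X_n|}(\rho_n)_{B_xP_x}.
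\]
The left-hand side of~\eqref{eq:avg} equals $S(B|P_0C)_\Theta$. Since the averaged marginals converge, $\Theta_{BP_0}\to\omega_{BP_0}$. Together with~\eqref{eq:P0}, this shows that, for large $n$,
\[
I(B:C|P_0)_\Theta=S(B|P_0)_\Theta-S(B|P_0C)_\Theta\le2\e^2 .
\]

\paragraph{Step 2: Decoupling a typical cube.}
Let $\mathcal R$ be the channel from $P_0$ to $P_0C$ given by~\eqref{eq:FR}. Then
\[
\arccos F_0\big(\Theta,\mathcal R(\omega_{BP_0})\big)\le2\e+o(1).
\]
By tracing out $B$ and appending $\omega_B$, the same bound holds for the pair $\omega_B\otimes\Theta_{P_0C}$ and $\omega_B\otimes\mathcal R(\omega_{P_0})$. By (IV) and Lemma~\ref{lem:basic}(c),
\[
\pi_B\big(\mathcal R(\omega_{BP_0}),\omega_B\otimes\mathcal R(\omega_{P_0})\big)\le\e .
\]
The triangle inequality gives $\pi_B(\Theta,\omega_B\otimes\Theta_{P_0C})\le6\e$ for large $n$.

Let $r:=\lceil6\e b\rceil\le7\e b$. For every cube $B_x\subseteq\Lambda_n$, put
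\[
f_x:=F_r\big((\rho_n)_{B_xP_x},\,\omega_L\otimes(\rho_n)_{P_x}\big),
\]
with reference system $P_x$. By Lemma~\ref{lem:basic}(e), the average of $f_x$ over $X_n$ is at least $\cos6\e$. By concavity, the average of $\sqrt{1-f_x^2}$ over $X_n$ is at most $6\e$. Only $o(N)$ cubes lie outside $X_n$. So, for large $n$, in at least one of the $b$ boxes the average of $\sqrt{1-f_x^2}$ over all its cubes is at most $7\e$.

\paragraph{Step 3: Comparing both states with the same product.}
Let $\Gamma$ be such a box, and let $M$ be its number of cubes. Lemma~\ref{lem:chain} gives
\[
\pi\big((\rho_n)_\Gamma,\omega_L^{\otimes M}\big)\le3(21\e)^{1/8}+o(1).
\]
The same bound holds for $\omega_\Gamma$, because for this state (IV) and stationarity show that every one of the fidelities in Lemma~\ref{lem:chain} is at least $\cos\e$. By Lemma~\ref{lem:basic}(a,d),
\[
\limsup_{n\to\infty}\pi(\rho_n,\omega_n)\le6(21\e)^{1/8}.
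\]
As $\e$ is arbitrary, (V) follows.
\end{proof}

It remains to return to (I).

\begin{lemma}\label{lem:diagonal}
Let $\omega$ satisfy \textup{(V)}. Let $\sigma_j$ be states on $\Lambda_{L_j}$, with $L_j\to\infty$, such that $\bar\sigma_j^{(k)}\to\omega_k$ for every $k$ and $S(\sigma_j)/L_j^\nu\to s(\omega)$. Then
\[
\lim_{j\to\infty}\limsup_{m\to\infty}\pi\big(\omega_{mL_j},\sigma_j^{\otimes m^\nu}\big)=0 .
\]
\end{lemma}

\begin{proof}
Suppose not. After passing to a subsequence, there are $\e>0$ and integers $m_j$ such that $n_j:=m_jL_j$ is strictly increasing and $\pi(\omega_{n_j},\sigma_j^{\otimes m_j^\nu})\ge\e$. Set $\rho_{n_j}:=\sigma_j^{\otimes m_j^\nu}$, and $\rho_n:=\omega_n$ for all other $n$. The entropy per site of $\rho_n$ tends to $s(\omega)$. Only a fraction $O(k/L_j)$ of the translates of $\Lambda_k$ meet more than one block, so the averaged marginals converge as well. Thus $(\rho_n)_n$ matches $\omega$, which contradicts (V).
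\end{proof}

Taking $L_j=j$ and $\sigma_j=\omega_j$ shows that (V) implies (I), with $\sigma=\omega_L$ for every large $L$. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
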